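# How Many Coordinates Must an L1-Norm Best-Fit Line Preserve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Every point has an L1-norm projection onto a line through the origin that preserves one of its coordinates. Requiring all points to preserve the same coordinate can nearly double the error of the best fit. An intermediate requirement is analyzed here, in which each point chooses its preserved coordinate from a common set of $k$. The worst-case ratio to the unrestricted optimum, over data of all sizes and dimensions, is shown to be exactly $1+(k-1)^{k-1}/k^k$. A second coordinate therefore lowers the ratio from 2 to 5/4. For $q$-dimensional subspaces, where each point preserves $q$ of the $k$ coordinates, the ratio is at least $1+q/(ek)$. It is at most $1+O(q\ln(2q)/k)$ once $k$ exceeds a constant multiple of $q\ln(2q)$. Thus, for $0<\varepsilon\le1$, a ratio of $1+\varepsilon$ is achieved with $O(q\ln(2q)/\varepsilon)$ coordinates. This is optimal up to the logarithm, and it improves on the quadratic dependence on $1/\varepsilon$ given by sampling for L1 regression. The proof combines a tiling of a zonotope, the Brunn–Minkowski inequality, and the spread lemma.

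**Keywords.** L1-norm line fitting; L1-norm subspace estimation; uniform feature preservation; elemental sets; zonotopes; spread lemma

## 1 Introduction

For data $x_i\in\mathbb R^m$, $i=1,\dots,n$, and a dimension $q\le m$, the error of an *L1-norm best-fit subspace* is

$$z^*=\min_{\substack{V\in\mathbb R^{m\times q},\\ \alpha_i\in\mathbb R^q,\ i=1,\dots,n}}\ \sum_{i=1}^n\|x_i-V\alpha_i\|_1. \tag{1}$$

Brooks and Dulá [2019] study the case $q=1$ through the coordinates that projections leave unchanged. Each point can be projected onto a line so that one coordinate is preserved, but the coordinate generally varies with the point. If a single coordinate must serve every point, then (1) reduces to weighted medians and the error is at most $2z^*$. In an optimal fit, on the other hand, the preserved coordinates may range over all $m$ possibilities.

In this work, we ask what happens between these extremes. A set of $k$ coordinates is designated for the entire dataset. Each point preserves $q$ of them, and these $q$ measurements determine its fitted value. Let $R(q,k)$ be the worst-case ratio between the best error attainable in this way and $z^*$. For lines we find the ratio exactly:

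$$R(1,k)=1+\frac{(k-1)^{k-1}}{k^k}, \tag{2}$$

with $0^0=1$. The first values are $2$, $5/4$, $31/27$, and $283/256$. For subspaces we prove

$$1+\frac{q}{ek}\ \le\ R(q,k)\ \le\ 1+\frac{1000\,q\ln(2q)}{k}. \tag{3}$$

The lower bound in (3) holds for all $k\ge q$, and the upper bound holds for $k\ge1000\,q\ln(2q)$. We have not tried to optimize the constant.

The upper bounds hold for every subspace, and the coordinates can be drawn at random from a distribution that depends only on the subspace (Section 3). For $q>1$, the reason is a property of L1-norm projection: the nearly optimal sets of preserved coordinates cannot be concentrated on a few coordinates (Section 2). One family of datasets provides all of the lower bounds (Section 4). For lines, we also show that suitable coordinates can be found deterministically when the line is given, and that finding the best restricted fit is NP-hard for every $k\ge2$.

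### 1.1 Notation and Definitions

All subspaces contain the origin. We write $[m]=\{1,\dots,m\}$. The matrix $V$ has rank $q$ and rows $v_j\in\mathbb R^q$. For $B\subseteq[m]$, $V_B$ and $x_B$ are the restrictions to the rows in $B$. When $V$ and a point $x$ are fixed, we put

$$f(\alpha)=\|x-V\alpha\|_1,\qquad d(x)=\min_\alpha f(\alpha).$$

A *basis* is a set $B$ of $q$ coordinates for which $V_B$ is nonsingular. The multiplier that *preserves* $B$ is $\alpha_B=V_B^{-1}x_B$. For $S\subseteq[m]$, let

$$d_S(x)=\min\{f(\alpha_B): B\subseteq S\text{ is a basis}\},$$

with $d_S(x)=\infty$ if $S$ contains no basis. The minimization of $f$ is a linear program (LP) with an optimal solution of the form $\alpha_B$, so $d_{[m]}(x)=d(x)$.

**Definition 1.** For $k\ge q$, the *restricted error* $z_k$ is the infimum of $\sum_i d_S(x_i)$ over all $V$ of rank $q$ and all $S$ with $|S|\le k$. The ratio $R(q,k)$ is the least number such that $z_k\le R(q,k)\,z^*$ for all $n$, all $m\ge q$, and all data.

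Subtracting a vector of the subspace from $x$ changes neither $d(x)$ nor $d_S(x)$. A zero row of $V$ adds the same constant to both, so we delete zero rows when proving upper bounds on their ratio.

The *determinant distribution* selects a basis $B$ with probability proportional to $|\det V_B|$. Let $\pi_j$ be the probability that this basis contains $j$. Then $\pi_j>0$ and $\sum_j\pi_j=q$. For a line defined by $v$, we have $\pi_j=|v_j|/\|v\|_1$.

For real $s\ge1$, let

$$\gamma(s)=\max_{0\le p\le1}p(1-p)^{s-1}=\frac{(s-1)^{s-1}}{s^s}\ \ge\ \frac1{es}.$$

The next proposition is a form of the known bound $R(q,q)\le q+1$ [Chierichetti et al., 2017]. Averaging with determinant weights is used in this setting by Dan et al. [2019].

**Proposition 1.** *If $B$ has the determinant distribution, then $\mathbb E f(\alpha_B)\le(q+1)\,d(x)$ for every $x$.*

*Proof of Proposition 1.* Translate $x$ so that $\|x\|_1=d(x)$. For a basis $B$ and $j\notin B$, put $T=B\cup\{j\}$. Expanding a determinant along its last column gives

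$$|\det V_B|\,|x_j-v_j\cdot\alpha_B|=\big|\det[\,V_T\ \ x_T\,]\big|\le\sum_{l\in T}|x_l|\,|\det V_{T\setminus\{l\}}|.$$

Sum over the pairs $(B,j)$. Each $T$ occurs at most $q+1$ times, so the total is at most $(q+1)\|x\|_1\sum_B|\det V_B|$. $\square$

### 1.2 Previous Related Work

The case $k=q$ is *uniform feature preservation* [Tsagkarakis et al., 2016, Chierichetti et al., 2017]. For lines, Brooks and Dulá [2019] show that it is equivalent to the weighted-median method of Brooks et al. [2017]. Ling and Brooks [2020] add regularization under the same one-coordinate restriction. Examples of Song et al. [2017] show that the factor 2 is tight, so the case $k=1$ of (2) is known. We are not aware of a previous study of $k>q$.

The usual way to use more coordinates is column subset selection, in which the columns of the fit are linear combinations of columns of the data matrix. Under the L1 norm this does not approach the optimum. The factor can be close to 2 even when all columns are available, and close to $\sqrt q$ when polynomially many in $q$ are used [Song et al., 2017, Mahankali and Woodruff, 2021]. These bounds do not apply here, because different points may use different bases.

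Problem (1) is NP-hard for $q=1$ [Gillis and Vavasis, 2018]. For fixed $q$ and polynomially bounded integer data, it has a randomized polynomial-time approximation scheme [Ban et al., 2019]. That scheme does not limit the preserved coordinates.

The closest quantitative results concern L1 regression. Sampling $O(q\log(2q/\varepsilon)/\varepsilon^2)$ coordinates by Lewis weights [Cohen and Peng, 2015] and solving the sampled problem gives error at most $(1+\varepsilon)d(x)$ with constant probability [Chen and Dereziński, 2021, Parulekar et al., 2021]. A basic solution of the sampled problem preserves $q$ sampled coordinates. Parulekar et al. [2021] also show that $\Omega(q/\varepsilon^2)$ coordinates are necessary if the others are never read. In our problem a point may read all of its coordinates in order to choose its basis, and (3) shows that this saves a factor of $1/\varepsilon$. In regression, the multipliers $\alpha_B$ are called elemental fits [Hawkins, 1993].

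Three of our tools come from other areas. Tilings of zonotopes by parallelepipeds are classical [Shephard, 1974], and their LP description has been used to sample bases [Dyer and Frieze, 1994, Gautier et al., 2017]. Proposition 3 is a Bezout-type volume inequality of the kind studied by Soprunov and Zvavitch [2016]. Proposition 6 is the spread lemma of Alweiss et al. [2021] and Frankston et al. [2021]. We include proofs of the forms that we need. The new link between these tools is Theorem 1.

## 2 Properties of the Nearly Optimal Bases

In this section $V$ and $x$ are fixed. We assume that $x$ is *nondegenerate*, meaning that $x_j\ne v_j\cdot\alpha_B$ for every basis $B$ and every $j\notin B$. This excludes finitely many hyperplanes of points $x$. It implies that distinct bases have distinct multipliers.

### 2.1 The Bases Tile a Zonotope

Consider the zonotope

$$Z=\{V^Ts: s\in[-1,1]^m\}=\sum_{j=1}^m[-v_j,v_j].$$

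The *tile* of a basis $B$ is the subdifferential of $f$ at $\alpha_B$:

$$T_B=\sum_{j\notin B}\operatorname{sgn}(v_j\cdot\alpha_B-x_j)\,v_j+\sum_{j\in B}[-v_j,v_j].$$

It is a parallelepiped in $Z$ of volume $2^q|\det V_B|$. A vector $c$ lies in $T_B$ if and only if $\alpha_B$ minimizes $f(\alpha)-c\cdot\alpha$.

Let $A$ be a set of coordinates whose rows are linearly independent. Put $Q_A=\sum_{j\in A}[-v_j,v_j]$, and let $\Pi_A$ be the orthogonal projection onto the orthogonal complement of $\{v_j:j\in A\}$. Volumes of $Q_A$ and of images under $\Pi_A$ are taken in dimensions $|A|$ and $q-|A|$, respectively. A point has zero-dimensional volume 1.

**Proposition 2.** *The tiles cover $Z$. For each such $A$, including $A=\emptyset$, the sets $\Pi_AT_B$ with $B\supseteq A$ have disjoint relative interiors.*

*Proof of Proposition 2.* If $c=V^Ts$ with $s\in[-1,1]^m$, then

$$f(\alpha)-c\cdot\alpha\ge s\cdot(V\alpha-x)-c\cdot\alpha=-s\cdot x.$$

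The LP that minimizes the left side is therefore bounded. Because $V$ has rank $q$, it has an optimal solution of the form $\alpha_B$. Hence $c\in T_B$.

Now let $B$ and $B'$ be distinct bases containing $A$. The vector $h=\alpha_{B'}-\alpha_B$ is nonzero and lies in the range of $\Pi_A$. Suppose that $y$ is in $\Pi_AT_{B'}$ and in the relative interior of $\Pi_AT_B$. The subgradient inequalities at the two multipliers give

$$f(\alpha_{B'})-f(\alpha_B)\ge\max_{c\in T_B}c\cdot h>y\cdot h,\qquad f(\alpha_B)-f(\alpha_{B'})\ge-y\cdot h.$$

Adding them gives a contradiction. $\square$

In particular, $\operatorname{vol}Z=2^q\sum_B|\det V_B|$. This formula holds for every $V$, because nondegenerate points always exist.

**Proposition 3.** *For each such $A$,*

$$\operatorname{vol}(Q_A)\operatorname{vol}(\Pi_AZ)\le\operatorname{vol}(Z)\prod_{j\in A}(e\pi_j).$$

*Proof of Proposition 3.* For $\theta\in\mathbb R_+^A$, let

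$$F(\theta)=\operatorname{vol}\Big(Z+\sum_{j\in A}\theta_j[-v_j,v_j]\Big)=2^q\sum_B|\det V_B|\prod_{j\in A\cap B}(1+\theta_j).$$

By the Brunn–Minkowski inequality, $\ln F$ is concave. Its partial derivatives at $0$ are the $\pi_j$, so

$$F(\theta)\le\operatorname{vol}(Z)\exp\Big(\sum_{j\in A}\pi_j\theta_j\Big).$$

Over each point of $\Pi_AZ$, the fiber of the enlarged zonotope contains a translate of $\sum_{j\in A}\theta_j[-v_j,v_j]$. Therefore

$$F(\theta)\ge\operatorname{vol}(Q_A)\operatorname{vol}(\Pi_AZ)\prod_{j\in A}\theta_j.$$

Take $\theta_j=1/\pi_j$. $\square$

### 2.2 The Central Tiles Are Nearly Optimal and Spread Out

A basis whose tile contains the origin is optimal. We now consider all of the tiles that meet a shrunken copy of $Z$.

**Theorem 1.** *Let $x$ be nondegenerate and let $0<\delta<1$. Draw $c$ uniformly from $\delta Z$, and let $B$ be the almost surely unique basis with $c\in T_B$. Then*

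$$f(\alpha_B)\le\frac{1+\delta}{1-\delta}\,d(x), \tag{4}$$

*and for every $A\subseteq[m]$,*

$$\Pr(A\subseteq B)\le\prod_{j\in A}\frac{e\pi_j}{\delta}. \tag{5}$$

*Proof of Theorem 1.* Let $\alpha^*$ minimize $f$. Since $\alpha_B$ minimizes $f(\alpha)-c\cdot\alpha$ and $c\in\delta Z$,

$$f(\alpha_B)-f(\alpha^*)\le c\cdot(\alpha_B-\alpha^*)\le\delta\|V(\alpha_B-\alpha^*)\|_1\le\delta\big(f(\alpha_B)+f(\alpha^*)\big).$$

This proves (4).

For (5), we may assume that the rows indexed by $A$ are independent, because otherwise the probability is zero. If $B\supseteq A$, then every nonempty fiber of $T_B$ under $\Pi_A$ is a translate of $Q_A$. Hence

$$\operatorname{vol}(T_B\cap\delta Z)\le\operatorname{vol}(Q_A)\operatorname{vol}(\Pi_AT_B\cap\delta\,\Pi_AZ).$$

Summing over $B\supseteq A$ and using Proposition 2 gives

$$\Pr(A\subseteq B)\le\frac{\delta^{\,q-|A|}\operatorname{vol}(Q_A)\operatorname{vol}(\Pi_AZ)}{\delta^{\,q}\operatorname{vol}(Z)}.$$

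Proposition 3 completes the proof. $\square$

The distribution of $B$ depends on $x$, but the right side of (5) does not. This allows one set of coordinates to serve an entire dataset.

## 3 Sufficient Numbers of Preserved Coordinates

We construct random sets $S$ whose distribution depends only on $V$ and $k$, and for which $\mathbb E\,d_S(x)\le R\,d(x)$ for every $x$. Such a bound implies $R(q,k)\le R$: apply it to an optimal $V$ in (1), sum over the points, and choose an outcome $S$ that is no worse than the average.

### 3.1 Lines

When $q=1$, the tiles are consecutive intervals, arranged in the order of the ratios $x_j/v_j$. This permits an exact calculation.

**Theorem 2.** *Let $v\ne0$ define a line. Let $S$ consist of the coordinates obtained in $k$ independent draws with probabilities $|v_j|/\|v\|_1$. Then for every $x$,*

$$\mathbb E\,d_S(x)\le(1+\gamma(k))\,d(x).$$

*Proof of Theorem 2.* Scale $v$ so that $\|v\|_1=1$, and translate $x$ so that $\alpha=0$ is optimal. Let $\xi$ take the value $x_j/v_j$ with probability $|v_j|$. Then $f(\alpha)=\mathbb E|\xi-\alpha|$, and $0$ is a median of $\xi$. For $t\ge0$, put $G(t)=\Pr(\xi>t)\le1/2$. For $\alpha\ge0$,

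$$f(\alpha)-f(0)=\int_0^\alpha(1-2G(t))\,dt.$$

Partition $[0,1]$ into intervals of lengths $|v_j|$, in increasing order of $x_j/v_j$. Generate $S$ by dropping $k$ independent uniform points into $[0,1]$. Preserve the coordinate whose interval receives the point nearest to $1/2$, and let $\hat\alpha$ be its ratio.

For $t\ge0$, the event $\hat\alpha>t$ occurs when all $k$ points are within $G(t)$ of an endpoint of $[0,1]$ and the nearest one to $1/2$ is on the right. Its probability is $\frac12(2G(t))^k$. Therefore

$$\begin{aligned}
\mathbb E\big[(f(\hat\alpha)-f(0))\mathbf 1_{\{\hat\alpha>0\}}\big]&=\int_0^\infty(1-2G(t))\,(2G(t))^{k-1}\,G(t)\,dt\\
&\le\gamma(k)\int_0^\infty G(t)\,dt=\gamma(k)\,\mathbb E\max\{\xi,0\}.
\end{aligned}$$

In the same way, the contribution of $\hat\alpha<0$ is at most $\gamma(k)\,\mathbb E\max\{-\xi,0\}$. The two bounds add up to $\gamma(k)f(0)$, and $d_S(x)\le f(\hat\alpha)$. $\square$

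When the data are known, the random draws can be replaced by the method of conditional expectations (Algorithm 1).

---

**Algorithm 1** Selecting at most $k$ coordinates for a given line.

Given points $x_i\in\mathbb R^m$, $i=1,\dots,n$, and $v$ with $\|v\|_1=1$. The index $j$ ranges over coordinates with $v_j\ne0$.

1. Set $g_{ij}=\|x_i-v\,x_{ij}/v_j\|_1$ and $H_i(t)=\sum_{j:\,g_{ij}>t}|v_j|$.
2. Set $S=\emptyset$, and set $c_i=\infty$ for all $i$.
3. **for** $r=k-1,k-2,\dots,0$ **do**
4. &emsp;Choose $j$ to minimize $\sum_{i=1}^n\int_0^{\min\{c_i,g_{ij}\}}H_i(t)^r\,dt$.
5. &emsp;Add $j$ to $S$, and set $c_i=\min\{c_i,g_{ij}\}$ for all $i$.

---

**Proposition 4.** *Algorithm 1 returns a set $S$ with $\sum_id_S(x_i)\le(1+\gamma(k))\sum_id(x_i)$. It uses $O(nm(k+\log m))$ arithmetic operations and comparisons.*

*Proof of Proposition 4.* The quantity in Step 4 is the expected final error if $j$ is selected next and $r$ random draws follow. Its average over $j$, with weights $|v_j|$, is the expected final error before the selection. The expectation therefore never increases, and Theorem 2 bounds its initial value.

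For each point, sorting the ratios and taking partial sums gives all of the $g_{ij}$. After these are sorted, one pass per iteration gives all of the integrals for that point. $\square$

Combining Algorithm 1 with the scheme of Ban et al. [2019] gives, for fixed $\varepsilon>0$ and polynomially bounded integer data, a randomized polynomial-time method for finding a restricted fit with error at most $(1+\gamma(k)+\varepsilon)z^*$. Exact optimization is efficient for $k=1$, but this does not extend to larger $k$ unless P = NP.

**Proposition 5.** *For $q=1$ and each fixed $k\ge2$, computing $z_k$ is NP-hard.*

*Proof of Proposition 5.* Gillis and Vavasis [2018] show that computing $z^*$ is NP-hard for data with entries $\pm1$, and that such data have an optimal fit in which every $v_j$ and $\alpha_i$ is $\pm1$. Put $\eta=1/(4n)$. Append the two values $\eta,-\eta$ to every point, and append $\eta,\eta$ to such an optimal $v$. Each point then preserves one new coordinate and has error $2\eta$ in the other. Conversely, any fit of the new data restricts to a fit of the old data. The value $z_k$ of the new data thus lies in $[z^*,z^*+1/2]$, which determines the integer $z^*$. $\square$

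### 3.2 Subspaces

To use Theorem 1, we need a random set of coordinates to contain one of the nearly optimal bases. This is the role of the spread lemma. The proof below adapts the resampling arguments of Rao [2020], Tao [2020], and Mossel et al. [2022] to unequal probabilities. For a vector $\rho$ and a set $A$, we write $\rho^A=\prod_{j\in A}\rho_j$.

**Proposition 6.** *Let $\rho_j>0$ for $j\in[m]$. Let $B$ be a random subset of $[m]$ with $\Pr(A\subseteq B)\le\rho^A$ for every $A$, and let $\mathcal H$ be the family of its possible values. Let $h\ge1$ be an integer, and let $W$ contain each $j$ independently with probability at least $\min\{1,4h\rho_j\}$. Then $W$ contains a member of $\mathcal H$ with probability at least $1-2^{-h}\,\mathbb E|B|$.*

*Proof of Proposition 6.* Coordinates with $4\rho_j\ge1$ always belong to $W$, and deleting them from $B$ preserves the hypothesis. We may therefore assume that $p_j=4\rho_j<1$ for all $j$.

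Let $W_1,\dots,W_h$ be independent sets, each containing each $j$ independently with probability $p_j$. Their union can be coupled to lie inside $W$. It suffices to prove, for every $B$ satisfying the hypothesis, that

$$\mathbb E\min_{H\in\mathcal H}\big|H\setminus(W_1\cup\dots\cup W_h)\big|\le2^{-h}\,\mathbb E|B|. \tag{6}$$

We use induction on $h$, starting from the trivial case $h=0$.

Take $B$ independent of $W_1,\dots,W_h$, and put $Y=B\cup W_1$. Let $\nu$ and $\lambda$ be the distributions of $B$ and $W_1$. For $b\subseteq y$, we have $\Pr(B=b,Y=y)=\nu(b)\lambda(y)/p^b$. Thus

$$\Pr(Y=y)=\lambda(y)\zeta(y),\qquad\text{where }\ \zeta(y)=\sum_{b\subseteq y}\nu(b)/p^b.$$

Using fresh randomness, draw $B'$ from the conditional distribution of $B$ given $Y$. It equals $b'\subseteq Y$ with probability $\nu(b')/(p^{b'}\zeta(Y))$. Since $\Pr(b'\subseteq Y\mid B=b)=p^{b'\setminus b}$,

$$\mathbb E\big[\zeta(Y)\,4^{|B\cap B'|}\ \big|\ B=b\big]=\sum_{b'}\frac{\nu(b')}{\rho^{\,b\cap b'}}\le\sum_{A\subseteq b}\frac{\Pr(A\subseteq B)}{\rho^A}\le2^{|b|}.$$

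Take logarithms, apply Jensen's inequality, and average over $b$ to obtain

$$\mathbb E\ln\zeta(Y)+(\ln4)\,\mathbb E|B\cap B'|\le(\ln2)\,\mathbb E|B|.$$

The first term is the relative entropy of the distribution of $Y$ with respect to $\lambda$, so it is nonnegative. Hence $\mathbb E|B\cap B'|\le\frac12\mathbb E|B|$.

Put $B_1=B'\setminus W_1$. Because $B'\subseteq B\cup W_1$, we have $B_1\subseteq B\cap B'$, and so $\mathbb E|B_1|\le\frac12\mathbb E|B|$. Now condition on $W_1$. The distribution of $B$ is unchanged and $B_1\subseteq B$, so $B_1$ satisfies the hypothesis. Each of its values is $H\setminus W_1$ for some $H\in\mathcal H$. Apply the induction hypothesis to $B_1$ and $W_2,\dots,W_h$, and then average over $W_1$. This gives (6). $\square$

**Theorem 3.** *Let $L>0$, and let $W$ contain each coordinate $j$ independently with probability $\min\{1,L\pi_j\}$. Then $\mathbb E|W|\le Lq$, and for every $x$ and every $0<\delta<1$,*

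$$\Pr\Big(d_W(x)>\frac{1+\delta}{1-\delta}\,d(x)\Big)\le2q\,e^{-L\delta/16}.$$

*Proof of Theorem 3.* The bound on $\mathbb E|W|$ follows from $\sum_j\pi_j=q$.

Suppose first that $x$ is nondegenerate. Put $\rho_j=e\pi_j/\delta$ and $h=\lfloor L\delta/(4e)\rfloor$, so that $4h\rho_j\le L\pi_j$. Apply Proposition 6 to the random basis of Theorem 1. The probability that $W$ contains no basis satisfying (4) is at most $q2^{-h}$; this is trivial if $h=0$. Since $(\ln2)/(4e)>1/16$, we have $q2^{-h}\le2qe^{-L\delta/16}$.

For general $x$, note that there are finitely many possible sets $W$. For each of them, the strict inequality in the statement is an open condition on $x$. The bound therefore follows from the bound at a sufficiently close nondegenerate point. $\square$

The set $W$ may be too large or may contain no basis. One additional basis controls the error in these cases.

**Theorem 4.** *Let $k\ge1000\,q\ln(2q)$. For every $V$ there is a random set $S$ of at most $k$ coordinates such that, for every $x$,*

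$$\mathbb E\,d_S(x)\le\Big(1+\frac{1000\,q\ln(2q)}{k}\Big)d(x).$$

*Proof of Theorem 4.* Draw $W$ as in Theorem 3 with $L=k/(4q)$. Independently draw $B_0$ from the determinant distribution. Let $S=B_0\cup W$ if $|W|\le k-q$, and let $S=B_0$ otherwise.

If $d(x)=0$, then every basis has zero error. Otherwise, put $\Delta=d_W(x)/d(x)-1$. For $0<t\le2$, apply Theorem 3 with $\delta=t/(2+t)\ge t/4$ to get $\Pr(\Delta>t)\le2qe^{-Lt/64}$. Therefore

$$\mathbb E\min\{\Delta,2\}\le\int_0^\infty\min\{1,2qe^{-Lt/64}\}\,dt=\frac{256q}{k}\big(1+\ln(2q)\big).$$

Let $\mathcal E$ be the event that $\Delta>2$ or $|W|>k-q$. We have $\mathbb E|W|\le k/4$ and $k-q\ge k/2$, so the Chernoff bound gives

$$\Pr(\mathcal E)\le2qe^{-k/(128q)}+e^{-k/12}.$$

Outside $\mathcal E$ we use the best basis in $W$, and on $\mathcal E$ we use $B_0$. Because $B_0$ is independent of $\mathcal E$, Proposition 1 yields

$$\frac{\mathbb E\,d_S(x)}{d(x)}-1\le\frac{256q}{k}\big(1+\ln(2q)\big)+2q^2e^{-k/(128q)}+qe^{-k/12}.$$

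The assumption on $k$ implies $e^{-k/(256q)}\le(2q)^{-2}$. Together with $e^{-y}\le1/y$ for $y>0$, this bounds the last two terms by $128q/k$ and $12q/k$. Finally, $396+256\ln(2q)\le1000\ln(2q)$. $\square$

## 4 Necessary Numbers of Preserved Coordinates

A lower bound must account for the freedom to choose the subspace as well as the coordinates. We fix the subspace, in the limit, by including $q$ distant points. We make all choices of coordinates equally poor by including every permutation of one pattern.

**Theorem 5.** *For all $k\ge q\ge1$, we have $R(q,k)\ge1+\gamma(k/q)$.*

*Proof of Theorem 5.* Fix a rational $p\in(0,1)$ and an integer $\ell\ge k$ such that $p\ell$ and $(1-p)\ell/2$ are integers. Let $r^0\in\mathbb R^\ell$ have $p\ell$ entries equal to $0$, with the remaining entries divided equally between $1$ and $-1$. Let $r$ be a perturbation of $r^0$ with distinct entries, and put $\varphi(a)=\sum_{l=1}^\ell|r_l-a|$.

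Set $m=q\ell$. Divide the coordinates into blocks $I_1,\dots,I_q$ of length $\ell$, with indicator vectors $u_1,\dots,u_q$. The data consist of

- the $N=(\ell!)^q$ *pattern points*, each having a permutation of $r$ in every block, and
- the $q$ points $Mu_1,\dots,Mu_q$, where $M>0$.

Using the span of $u_1,\dots,u_q$ shows that

$$z^*\le Nq\,\varphi(0)\quad\text{for every }M. \tag{7}$$

For $1\le\kappa\le\ell$, let $\psi(\kappa)$ be the average of $\min_{l\in T}\varphi(r_l)$ over the subsets $T\subseteq[\ell]$ of size $\kappa$. We claim that

$$\liminf_{M\to\infty}z_k\ \ge\ N\min\Big\{\sum_{t=1}^q\psi(k_t):\ k_t\in\mathbb Z,\ k_t\ge1,\ \sum_{t=1}^qk_t\le k\Big\}. \tag{8}$$

By Proposition 1 and (7), the left side is finite. Take a sequence $M\to\infty$ and restricted fits whose errors converge to it. The fitted value of $Mu_t$, divided by $M$, converges to $u_t$. These $q$ vectors eventually span the fitted subspace, and we use them as the columns of $V$. The fitted values of the pattern points are bounded, and $V$ converges to a matrix of rank $q$, so their multipliers are bounded.

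Pass to a subsequence along which these multipliers converge, and along which $S$ and the basis used by each point are constant. In the limit, the fitted value of each pattern point is constant on each block and agrees with the point in $q$ coordinates of $S$. The entries within a block are distinct, so there is at most one agreement in each block, and hence exactly one.

It follows that $k_t=|S\cap I_t|\ge1$ for every $t$. It also follows that the limiting error of a pattern point $x_i$ in block $t$ is at least $\min_{j\in S\cap I_t}\varphi(x_{ij})$. The average of this quantity over the pattern points is $\psi(k_t)$. This proves (8).

Now let $r\to r^0$. Then $\varphi(0)\to(1-p)\ell$ and $\varphi(\pm1)\to\ell$. Next let $\ell\to\infty$. The probability that a random $\kappa$-subset avoids the zero entries tends to $(1-p)^\kappa$. Consequently, for each $\kappa\le k$,

$$\frac{\psi(\kappa)}{\varphi(0)}\longrightarrow1+\frac p{1-p}(1-p)^\kappa=1+p(1-p)^{\kappa-1}.$$

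The right side is convex and decreasing in $\kappa$, and the average of the $k_t$ is at most $k/q$. By (7), (8), and Jensen's inequality,

$$R(q,k)\ge1+p(1-p)^{k/q-1}.$$

Taking the supremum over $p$ proves the theorem. $\square$

The proof does not use the independence of the preserved rows. The lower bound therefore remains valid if any $q$ coordinates of $S$ with zero error are accepted.

Theorems 2 and 5 give the exact answer for lines.

**Corollary 1.** *For every $k\ge1$, we have $R(1,k)=1+(k-1)^{k-1}/k^k$.*

Theorems 4 and 5, with $\gamma(s)\ge1/(es)$, give (3) and the following consequence.

**Corollary 2.** *For $q\ge1$ and $0<\varepsilon\le1$, the least $k$ with $R(q,k)\le1+\varepsilon$ satisfies*

$$\frac q{e\varepsilon}\le k\le\Big\lceil\frac{1000\,q\ln(2q)}{\varepsilon}\Big\rceil.$$

## 5 Conclusions

Most of the worst-case cost of uniform feature preservation comes from giving the points no choice. For lines, a choice between two common coordinates reduces the excess error from 100% to 25%, and with $k$ coordinates the excess is asymptotic to $1/(ek)$. For subspaces of any fixed dimension, the excess is also of order $1/k$. The number of coordinates needed for a given accuracy depends on neither the number of points nor the dimension of the data.

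For large $q$, the bounds in Corollary 2 differ by a factor of order $\ln(2q)$, which we have not removed. Independent sampling needs on the order of $q\ln q$ coordinates merely to meet all of the blocks in Section 4. For constant $\varepsilon$, an improvement would therefore require a dependent selection of coordinates. We also have not determined the order of $R(q,k)$ when $k$ is a small multiple of $q$.

## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved Bounds for the Sunflower Lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D.P. Woodruff. A PTAS for $\ell_p$-Low Rank Approximation. In *Proceedings of SODA*, 2019. arXiv:1807.06101.

J.P. Brooks and J.H. Dulá. Approximating L1-Norm Best-Fit Lines. *Optimization Online*, 2019.

J.P. Brooks, J.H. Dulá, A.L. Pakyz, and R.E. Polk. Identifying Hospital Antimicrobial Resistance Targets via Robust Ranking. *IISE Transactions on Healthcare Systems Engineering*, 2017.

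X. Chen and M. Dereziński. Query Complexity of Least Absolute Deviation Regression via Robust Uniform Convergence. In *Proceedings of COLT*, 2021. arXiv:2102.02322.

F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D.P. Woodruff. Algorithms for $\ell_p$ Low-Rank Approximation. In *Proceedings of ICML*, pages 806–814, 2017.

M.B. Cohen and R. Peng. $\ell_p$ Row Sampling by Lewis Weights. In *Proceedings of STOC*, 2015. arXiv:1412.0588.

C. Dan, H. Wang, H. Zhang, Y. Zhou, and P. Ravikumar. Optimal Analysis of Subset-Selection Based $L_p$ Low-Rank Approximation. In *Advances in Neural Information Processing Systems*, 2019.

M. Dyer and A. Frieze. Random Walks, Totally Unimodular Matrices, and a Randomised Dual Simplex Algorithm. *Mathematical Programming*, 64:1–16, 1994.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus Fractional Expectation-Thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

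G. Gautier, R. Bardenet, and M. Valko. Zonotope Hit-and-Run for Efficient Sampling from Projection DPPs. In *Proceedings of ICML*, 2017.

N. Gillis and S.A. Vavasis. On the Complexity of Robust PCA and $\ell_1$-Norm Low-Rank Matrix Approximation. *Mathematics of Operations Research*, 43(4):1072–1084, 2018.

D.M. Hawkins. The Accuracy of Elemental Set Approximations for Regression. *Journal of the American Statistical Association*, 88:580–589, 1993.

X. Ling and J.P. Brooks. $L_1$-Norm Regularized $L_1$-Norm Best-Fit Line Problem. 2020. arXiv:2010.04684.

A.V. Mahankali and D.P. Woodruff. Optimal $\ell_1$ Column Subset Selection and a Fast PTAS for Low Rank Approximation. In *Proceedings of SODA*, 2021. arXiv:2007.10307.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A Second Moment Proof of the Spread Lemma. Preprint, 2022.

A. Parulekar, A. Parulekar, and E. Price. L1 Regression with Lewis Weights Subsampling. In *Proceedings of APPROX/RANDOM*, 2021. arXiv:2105.09433.

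A. Rao. Coding for Sunflowers. *Discrete Analysis*, 2020.

G.C. Shephard. Combinatorial Properties of Associated Zonotopes. *Canadian Journal of Mathematics*, 26:302–321, 1974.

Z. Song, D.P. Woodruff, and P. Zhong. Low Rank Approximation with Entrywise $\ell_1$-Norm Error. In *Proceedings of STOC*, pages 688–701, 2017. arXiv:1611.00898.

I. Soprunov and A. Zvavitch. Bezout Inequality for Mixed Volumes. *International Mathematics Research Notices*, 2016.

T. Tao. The Sunflower Lemma via Shannon Entropy. *What's New* (blog), 2020.

N. Tsagkarakis, P.P. Markopoulos, and D.A. Pados. On the $L_1$-Norm Approximation of a Matrix by Another of Lower Rank. In *Proceedings of ICMLA*, pages 768–773, 2016.
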